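# Limits of frequency-driven market mechanisms under slow bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the local convergence theorem of Stegink, Cherukuri, De Persis, van der Schaft and Cortés for frequency-driven price bidding can be extended. We keep their mechanism and nonlinear swing dynamics, assume that every generator produces at the optimum, and vary the time constant $\tau$ of the bids. Let $p$ be the optimal power transfer. For almost all line capacities, every solution converges to optimal dispatch if $(1+\tau)\|p\|^2$ is small. For large $\tau$, failure can be typical. On any topology with weak tie lines, $p\ne0$ and a sufficiently fast operator, all but a fraction $O(\tau^{-1/2})$ of a fixed neighborhood of the efficient equilibria loses synchronism permanently. These solutions end near the operating point of the market with all lines removed, and no solution has a larger long-run loss than that point. Two identical areas with large loads and small transfer show that the scale $\tau\sim\|p\|^{-2}$ and the rate $\tau^{-1/2}$ are sharp. For them we also find the exact operator gain above which price gaps persist under slow bidding.

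## I. Introduction

When a market is cleared on the time scale of the grid, the bidders become part of the frequency control loop. In the mechanism of [1], generators compete in price and an independent system operator (ISO) steers their setpoints using the bids and the local frequencies. The closed loop converges locally to an efficient Nash equilibrium for all positive gains. One of these gains, however, is the speed at which a generator revises its bid, and the ISO does not choose it. We ask what remains of the guarantee when this speed is arbitrary.

*Literature review:* For nonlinear power flows, the convergence results of [1], their exponential and input-to-state refinements [2], and the results for price-taking participants [3] are local. You et al. [4] prove global convergence for a class of markets that includes price bidding, but with linearized flows. The recent design [5] also uses a linear model. Global and generic-data synchronization criteria exist for droop-controlled microgrids [6] and for Kuramoto oscillators with small inertia [7], neither of which involves bids. Rotating solutions of the weakly damped pendulum are classical [8], and they appear at the same square-root scale that we find for the market.

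We borrow several ideas. The cross terms in our Lyapunov functions resemble those in [2], and our cutoff construction is in the spirit of Lyapunov one-forms [9]. Controlling resonances through a volume estimate is the method of Anosov [10] and Neishtadt [11]. Their theorems treat conservative fast motion over a finite slow time, whereas we need dissipative fast motion and infinite time. The threshold in Section VI corresponds to the transition from stick-slip to smooth sliding in the Prandtl–Tomlinson friction model [12], [13].

*Statement of contributions:* We first make the convergence result of [1] global, for almost all line capacities, when the bid time constants are at most a small multiple of $\|p\|^{-2}$ and $p$ is small (Theorem IV.1). We then bound the long-run loss of every solution by that of an islanded market (Proposition IV.2).

Our main result is that this worst case is approached by most solutions that start near the efficient equilibria (Theorem V.5). It holds on every topology, provided that the ties are weak, the ISO is fast and the bids are slow. The transfer may be arbitrarily small, and all generators follow the prescribed rule. Thus no region of attraction can be guaranteed independently of the bidding speed, even after discarding a fixed fraction of the initial states. At small transfer and for almost all capacities, the cause is the frequency feedback itself: without it every solution converges.

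Finally, a symmetric two-area network shows that both of our exponents are sharp, and it determines how fast the ISO must be for price gaps to persist (Theorem VI.1).

*Notation:* The all-ones vector is $\mathbf 1$, and $\|v\|_T^2=v^TTv$. The $i$-th entry of $[a]^+_P$ is $a_i$ if $P_i>0$ and $\max(a_i,0)$ if $P_i=0$. Time averages are written $\langle f\rangle_t=t^{-1}\int_0^tf$. The letter $c$ denotes positive constants that may change from line to line. Differential inequalities hold almost everywhere.

## II. Network model and bidding dynamics

The network is a connected graph with $n\ge2$ buses, incidence matrix $D$ and line capacities $\gamma_k>0$. The angles $\delta$ live on the torus $\mathbb T=\mathbb R^n/(2\pi\mathbb Z^n+\mathbb R\mathbf 1)$. Let
$$U(\delta)=\sum_k\gamma_k\big(1-\cos(D^T\delta)_k\big).$$
Then $\mathbf 1^T\nabla U=0$ and $|\nabla_iU|\le d_i$, where $d_i$ is the total capacity of the lines at bus $i$.

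Generator $i$ has a twice continuously differentiable cost $C_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $C_i'(0)\ge0$ and $0<\underline q\le C_i''\le\overline q$. We write $C(P)=\sum_iC_i(P_i)$. The desired output at the bid $b_i$ is
$$S_i(b_i)=\arg\max_{P_i\ge0}\{b_iP_i-C_i(P_i)\},$$
a Lipschitz function. With loads $P_d\ge0$, the closed loop [1, (13)] is
$$
\begin{aligned}
\dot\delta&=\omega,\\
M\dot\omega&=-\nabla U(\delta)-A\omega+P-P_d,\\
\tau_b\dot b&=P-S(b),\\
\tau_g\dot P&=[\mathbf 1\lambda-b+\rho\mathbf 1\mathbf 1^T(P_d-P)-\sigma^2\omega]^+_P,\\
\tau_\lambda\dot\lambda&=\mathbf 1^T(P_d-P),
\end{aligned}\tag{1}
$$
on the set $b\ge0$, $P\ge0$. We omit the projection on the bids, which is never active because $S(0)=0$. The matrices $M,A,\tau_b,\tau_g$ are diagonal and positive definite, and $\rho,\tau_\lambda>0$. Unless stated otherwise, $\sigma>0$. Solutions are unique and exist for all $t\ge0$.

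A dispatch $Q$ is *feasible* if $Q\ge0$ and $\mathbf 1^TQ=\mathbf 1^TP_d$. Let $P^*$ minimize $C$ over feasible dispatches. We assume throughout that $P^*>0$, so $\nabla C(P^*)=\mathbf 1\lambda^*$. The *optimal transfer* is $p=P^*-P_d$.

By [1, Corollary IV.2 and Proposition V.2], the equilibria of (1) are the points with
$$(\omega,b,P,\lambda)=(0,\mathbf 1\lambda^*,P^*,\lambda^*),\qquad\nabla U(\delta)=p,$$
and all of them are efficient. Those with line angles in $(-\pi/2,\pi/2)$ form a locally asymptotically stable set [1, Theorem V.3].

We use two facts repeatedly. First, if $S(\hat b)>0$, then
$$(b-\hat b)^T(S(b)-S(\hat b))\ge\mu\|b-\hat b\|^2\quad\text{for all }b\ge0,\tag{2}$$
with $\mu=\min_i\min\{1/\overline q,\,S_i(\hat b_i)/\hat b_i\}$. Second, the energy function of [1] can be centered at points that are not equilibria.

**Lemma II.1** *(Energy balance):* Let $\sigma\ge0$, $v\in\mathbb R^n$, $\hat\lambda\in\mathbb R$, and let $Q$ be feasible. Put $\hat b=\mathbf 1\hat\lambda-\sigma^2v$ and
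$$W=\sigma^2U+\tfrac12\Big(\sigma^2\|\omega-v\|_M^2+\|b-\hat b\|_{\tau_b}^2+\|P-Q\|^2_{\tau_g}+\tau_\lambda(\lambda-\hat\lambda)^2\Big).$$
Along (1),
$$\dot W\le\sigma^2v^T\nabla U+\sigma^2(\omega-v)^T(Q-P_d-A\omega)-(b-\hat b)^T(S(b)-Q).$$

*Proof.* Since $Q\ge0$, we have $(P-Q)^T[a]^+_P\le(P-Q)^Ta$. The argument of the projection in (1) equals
$$\mathbf 1(\lambda-\hat\lambda)-(b-\hat b)-\sigma^2(\omega-v)-\rho\mathbf 1\mathbf 1^T(P-Q).$$
Write $P=Q+(P-Q)$ in the other equations. All terms containing $P-Q$ cancel, except $-\rho(\mathbf 1^T(P-Q))^2\le0$. ∎

## III. Problem description

### A. Islanded dispatch and long-run loss

Let $P^\circ$ be the feasible minimizer of
$$J(Q)=C(Q)+\tfrac{\sigma^2}2\|Q-P_d\|^2_{A^{-1}},$$
and set
$$\omega^\circ=A^{-1}(P^\circ-P_d),\qquad b^\circ=\nabla C(P^\circ),\qquad\Delta=J(P^\circ)-C(P^*).$$
We call $(\omega^\circ,b^\circ,P^\circ)$ the *islanded point*. It is a steady state of the frequencies, bids and setpoints in (1) when every line is removed. Each bus then absorbs its imbalance through its own frequency deviation.

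If $p\neq0$, then $\Delta>0$. As $\sigma\to\infty$, we have $P^\circ\to P_d$, and $\Delta$ increases to $C(P_d)-C(P^*)$, the whole gain from trade.

**Definition III.1** *(Long-run loss):* The loss of a solution of (1) is
$$\mathcal L=\limsup_{t\to\infty}\Big(C(\langle P\rangle_t)+\tfrac{\sigma^2}2\langle\|\omega\|_A^2\rangle_t\Big)-C(P^*).$$

This adds the excess cost of the average dispatch to the mean square frequency error. It equals $0$ at an equilibrium and $\Delta$ at the islanded point. It does not charge for fluctuations of $P$ about its average.

### B. Paper objectives

We want to know for which bid time constants (1) converges globally, how large $\mathcal L$ can be otherwise, and how many initial states lead to the worst outcome.

## IV. Global guarantees

The next result assumes that $U$ has finitely many critical points. This holds on every tree, and on every connected graph for almost all capacities (Lemma A.1).

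**Theorem IV.1** *(Global convergence):* Suppose that $U$ has finitely many critical points in $\mathbb T$. Fix $M$, $A$, the costs, the total load and $\sigma\ge0$. There is $c_*>0$, independent of $\tau_b,\tau_g,\tau_\lambda,\rho$, such that every solution of (1) converges to the set of equilibria in either of the following cases:

1. $\sigma>0$ and $(1+\|\tau_b\|)\|p\|^2\le c_*$;
2. $\sigma=0$ and $\|p\|^2\le c_*$.

*Proof.* Put $g=\nabla U(\delta)-p$, $\beta=b-\mathbf 1\lambda^*$ and $s=S(b)-P^*$.

**A periodic substitute for $p^T\delta$:** Take disjoint coordinate balls around the critical points $\delta^j$ of $U$. Let $\chi_j$ be smooth, supported in the $j$-th ball and equal to one near $\delta^j$. Since $\mathbf 1^Tp=0$, the function
$$f(\delta)=\sum_j\chi_j(\delta)\,p^T(\delta-\delta^j)$$
is well defined on $\mathbb T$. It satisfies $\|\nabla f\|\le c\|p\|$ everywhere, and $\nabla f=p$ on a fixed open neighborhood of the critical points. Outside that neighborhood, $\|\nabla U\|\ge2g_0$ for some $g_0>0$. Hence, if $\|p\|\le g_0$,
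$$\|p-\nabla f\|\le c_1\|p\|\,\|g\|\quad\text{on }\mathbb T.\tag{3}$$

**Case 1:** Lemma II.1 with $(v,Q,\hat\lambda)=(0,P^*,\lambda^*)$ gives
$$\sigma^{-2}\dot W\le p^T\omega-\mathcal D,\qquad\mathcal D=\|\omega\|_A^2+\sigma^{-2}\beta^Ts.$$
By (2), $\|\omega\|^2+\|\beta\|^2+\|s\|^2\le c\mathcal D$.

The vector $z=M\omega-\tau_b\beta$ obeys $\dot z=-g-A\omega+s$, an equation that does not involve the ISO's variables. Therefore
$$\tfrac d{dt}g^Tz=\omega^T\nabla^2U\,z-\|g\|^2+g^T(s-A\omega)\le-\tfrac12\|g\|^2+c_2(1+\|\tau_b\|)\mathcal D.$$
Let $\nu=1/(2c_2(1+\|\tau_b\|))$ and $V=\sigma^{-2}W-f+\nu g^Tz$. By (3),
$$\dot V\le c_1\|p\|\|g\|\|\omega\|-\tfrac12\mathcal D-\tfrac\nu2\|g\|^2\le-\tfrac14\mathcal D-\tfrac\nu4\|g\|^2,$$
provided that $4c_1^2\|p\|^2\le\nu\min_iA_i$. This holds if $c_*$ is small.

Since $f$ and $g$ are bounded, $V$ is proper and bounded below. Solutions are thus bounded and Lipschitz in time, and Barbalat's lemma gives $\omega,\beta,g\to0$. The derivative $\dot b$ is also Lipschitz in time, so $\dot b\to0$ and $P\to P^*>0$. The projection is then eventually inactive. The same argument gives $\dot P\to0$, and so $\lambda\to\lambda^*$.

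**Case 2:** The last three equations of (1) are now autonomous. Lemma II.1 gives $\dot W\le-\beta^Ts$, and $(b,P,\lambda)\to(\mathbf 1\lambda^*,P^*,\lambda^*)$ follows as above. This argument also applies to the linearization, which is therefore Hurwitz. Hence $P-P^*$ decays exponentially.

Repeat the computation of Case 1 with $z=M\omega$ and $V=U+\frac12\|\omega\|_M^2-f+\nu g^Tz$. For small $\nu$ and $c_*$, both independent of $\tau_b$,
$$\dot V\le-\tfrac14\|\omega\|_A^2-\tfrac\nu4\|g\|^2+(\omega+\nu g)^T(P-P^*).$$
Young's inequality shows that $V$ is bounded and that $\omega,g$ are square integrable. Barbalat's lemma gives $\omega,g\to0$. ∎

Without a restriction on the gains, a weaker guarantee survives.

**Proposition IV.2** *(Islanding is the worst case):* For every network and all positive gains, every solution of (1) satisfies $\mathcal L\le\Delta$.

*Proof.* Use Lemma II.1 with $(v,Q,\hat\lambda)=(0,P^\circ,0)$. We have
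$$\omega^TA(\omega^\circ-\omega)\le\tfrac12\|\omega^\circ\|_A^2-\tfrac12\|\omega\|_A^2,$$
and the definition of $S$ gives $b^T(P^\circ-S(b))\le C(P^\circ)-C(S(b))$. Hence
$$\dot W\le J(P^\circ)-C(S(b))-\tfrac{\sigma^2}2\|\omega\|_A^2.\tag{4}$$
Averaging, and using $W\ge0$ and Jensen's inequality,
$$C(\langle S(b)\rangle_t)+\tfrac{\sigma^2}2\langle\|\omega\|_A^2\rangle_t\le J(P^\circ)+W(0)/t.$$
In particular, $\langle S(b)\rangle_t$ stays bounded. By (4) we also have $W=O(t)$, so $\|b\|=O(\sqrt t)$. Thus
$$\langle P\rangle_t-\langle S(b)\rangle_t=\tau_b(b(t)-b(0))/t\to0,$$
and the claim follows from the continuity of $C$. ∎

## V. Islanding under slow bidding

Here we show that the bound $\mathcal L\le\Delta$ is nearly attained by most solutions. The reason is that a fast ISO enforces $\sigma^2\omega\approx\mathbf 1\lambda-b$. Bid differences then become frequency differences. If the bids move slowly, the line angles rotate many times before the bids react, and the lines carry almost no power on average.

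Let $\underline b$ and $\overline b$ be the smallest and largest of the stand-alone prices $C_i'(P_{di})$.

**Assumption V.1** *(Weak ties):* For every bus $i$,
$$P_{di}>d_i+A_i(\overline b-\underline b)/\sigma^2,\qquad C_i'(0)<\underline b.$$

Each area's load thus exceeds its tie capacity by a margin, and no generator is priced out. If $P_i^*>d_i$ for all $i$, the assumption holds for all sufficiently small $p$. It places no restriction on the topology.

Fix $\sigma,\rho,\tau_\lambda$ and diagonal positive definite matrices $T_g,T_b$. We take
$$\tau_g=h^2T_g,\qquad\tau_b=\varepsilon^{-1}T_b,\qquad0<\varepsilon\le h^2.\tag{5}$$
Throughout this section Assumption V.1 holds, $p\ne0$, and $h$ is sufficiently small. The constants $c$ and those in $O(\cdot)$ are independent of $h$ and $\varepsilon$.

### A. Averaged bidding dynamics

Define the linear maps $\Lambda,\Omega$ and the vector field $F$ by
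$$\Lambda b=\frac{\mathbf 1^TAb}{\mathbf 1^TA\mathbf 1},\qquad\Omega b=\frac{\mathbf 1\Lambda b-b}{\sigma^2},\qquad F(b)=P_d+A\Omega b-S(b).$$
Then $\Omega\mathbf 1=0$, $\mathbf 1^TA\Omega=0$ and $b^TA\Omega b=-\sigma^2\|\Omega b\|_A^2$.

Let $\mathcal B=[\underline b,\overline b]^n$ and $\mathcal B_r=(\underline b-r,\overline b+r)^n$. By Assumption V.1, we can fix $r>0$ such that $\underline b-r>\max_iC_i'(0)$ and
$$P_d+A\Omega b+\nabla U(\theta)\ge r\mathbf 1\quad\text{for all }b\in\mathcal B_r,\ \theta\in\mathbb T.\tag{6}$$
In particular, $S$ is continuously differentiable on $\mathcal B_r$.

**Lemma V.2** *(The averaged bids reach the islanded point):* We have $b^\circ\in\mathcal B$, $S(b^\circ)=P^\circ>0$, $\omega^\circ=\Omega b^\circ$ and $D^T\omega^\circ\ne0$. The solution of
$$T_b\,d\tilde b/ds=F(\tilde b),\qquad\tilde b(0)=\mathbf 1\lambda^*,$$
stays in $\mathcal B$ and converges to $b^\circ$.

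*Proof.* On the face $b_i=\underline b$ of $\mathcal B$, we have $(\Omega b)_i\ge0$ and $S_i(b_i)\le P_{di}$, so $F_i\ge0$. Likewise $F_i\le0$ on the opposite face. Hence $\mathcal B$ is forward invariant and, by the Poincaré–Miranda theorem, contains a zero $\hat b$ of $F$.

The dispatch $Q=S(\hat b)=P_d+A\Omega\hat b$ is feasible, and it is positive by Assumption V.1. Moreover, $\nabla J(Q)=\hat b+\sigma^2\Omega\hat b=\mathbf 1\Lambda\hat b$. Thus $Q=P^\circ$, $\hat b=b^\circ$ and $\omega^\circ=\Omega b^\circ$.

Suppose that $D^T\omega^\circ=0$. Then $\mathbf 1^TA\omega^\circ=0$ forces $\omega^\circ=0$. In that case $\nabla C(P_d)=b^\circ$ is a multiple of $\mathbf 1$, so $P_d=P^*$, contrary to $p\ne0$.

Since $p$ has entries of both signs and $\lambda^*=C_i'(P_i^*)$, we have $\mathbf 1\lambda^*\in\mathcal B$. Finally, (2) gives $(b-b^\circ)^TF(b)\le-\mu\|b-b^\circ\|^2$, which proves convergence. ∎

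### B. Slow and fast variables

Define
$$\theta=\delta+\sigma^{-2}\tau_g(P-P_d),\qquad y=P-P_d-A\Omega b-\nabla U(\theta).$$
With $R=\sigma^{-2}\tau_g\nabla^2U(\theta)\Omega b$, put
$$\xi=(\xi_1,\xi_2,\xi_3)=\big(\omega-\Omega b+R,\ \ \tau_g^{1/2}y,\ \ \lambda-\Lambda b\big).$$
The change of variables from the state to $(\theta,b,\xi)$ is a composition of shears and one linear scaling. It does not depend on $\varepsilon$ and has constant Jacobian determinant.

While $P>0$, substitution in (1) gives
$$\dot\theta=\Omega b\ \ \text{on }\mathbb T,\qquad\dot b=\varepsilon T_b^{-1}\big(F(b)+\nabla U(\theta)+y\big),\tag{7}$$
and
$$
\begin{aligned}
M\dot\xi_1&=-A\xi_1+y+\{\nabla U(\theta)-\nabla U(\delta)+AR+M\dot R-M\Omega\dot b\},\\
\tau_g\dot y&=\mathbf 1\xi_3-\rho\mathbf 1\mathbf 1^Ty-\sigma^2\xi_1-\{\tau_gA\Omega\dot b\},\\
\tau_\lambda\dot\xi_3&=-\mathbf 1^Ty-\{\tau_\lambda\Lambda\dot b\}.
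\end{aligned}\tag{8}
$$
The first equation in (7) is exact: the shifted angles rotate at speeds set by the bids alone. We write (8) as $\dot\xi=\mathcal A_h\xi+G(\theta,b,\xi)$, where $G$ comes from the terms in braces.

Consider the region $\mathcal Z=\{b\in\mathcal B_r,\ \|\xi\|<h^{3/2}\}$. There $\|y\|\le ch^{1/2}$, so $P>0$ by (6). As a function of $(\theta,b,\xi)$, the vector $P-P_d$ is $O(1)$ with Jacobian $O(1/h)$. Hence $\dot b$ is $O(\varepsilon)$ with Jacobian $O(\varepsilon/h)$, and $\theta-\delta$ is $O(h^2)$ with Jacobian $O(h)$. The last two bounds also hold for $\nabla U(\theta)-\nabla U(\delta)$, $R$ and $\dot R$. Writing $\partial$ for the Jacobian, we obtain on $\mathcal Z$
$$\|\dot b\|\le c\varepsilon,\qquad\|\partial\dot b\|\le c\varepsilon/h,\qquad\|G\|\le ch^2,\qquad\|\partial G\|\le ch.\tag{9}$$

Our initial states lie in the open set
$$\mathcal N_h=\{\|b-\mathbf 1\lambda^*\|<h^2,\ \|\xi\|<h^2\}.$$
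At an equilibrium, $\xi_1=0$, $\xi_3=0$ and $y=\nabla U(\delta)-\nabla U(\theta)=O(h^2)$, so $\xi=O(h^3)$. Thus $\mathcal N_h$ contains every equilibrium. Let $t_e\le\infty$ be the first time at which $b$ leaves $\mathcal B_r$.

**Lemma V.3** *(Tracking):* A solution starting in $\mathcal N_h$ satisfies, for $t<t_e$,
$$\|\xi\|\le ch^2,\qquad\|y\|\le ch,\qquad\|\omega-\Omega b\|\le ch^2.$$

*Proof.* Define
$$E_0=\tfrac12\big(\sigma^2\|\xi_1\|_M^2+\|\xi_2\|^2+\tau_\lambda\xi_3^2\big),\qquad E_1=-(M\xi_1+\mathbf 1\xi_3)^T\tau_gy.$$
Along $\dot\xi=\mathcal A_h\xi$,
$$\dot E_0=-\sigma^2\|\xi_1\|_A^2-\rho(\mathbf 1^Ty)^2.$$
The derivative $\dot E_1$ equals $-\|\xi_2\|^2-n\xi_3^2$ plus bilinear terms with bounded coefficients. Each of these terms has one factor $\xi_1$ or $\mathbf 1^Ty$, and a second factor among $\xi_1,\mathbf 1^Ty,\tau_gy,\xi_3$. Since $\|\tau_gy\|\le c\|\xi_2\|$,
$$\dot E_1\le-\tfrac12\|\xi_2\|^2-\tfrac12\xi_3^2+c\big(\|\xi_1\|^2+(\mathbf 1^Ty)^2\big),\qquad|E_1|\le c\|\xi\|^2.$$
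For a small fixed $\eta>0$, the norm $|\xi|_*=(E_0+\eta E_1)^{1/2}$ is therefore equivalent to $\|\xi\|$ uniformly in $h$, and
$$\tfrac d{dt}|\xi|_*\le-\alpha|\xi|_*\quad\text{along }\dot\xi=\mathcal A_h\xi,\tag{10}$$
with $\alpha>0$ independent of $h$.

Along (8), we get $\frac d{dt}|\xi|_*\le-\alpha|\xi|_*+ch^2$ while the solution is in $\mathcal Z$. Hence $\|\xi\|\le ch^2<h^{3/2}$, and the solution stays in $\mathcal Z$ until $t_e$. The other two bounds follow from the definition of $\xi$. ∎

The full flow contracts volume quickly. The next result shows that very little of this contraction takes place in the variables $(\theta,b)$.

**Lemma V.4** *(Slow contraction of volume):* Fix $\xi(0)$, and let $\Psi_t$ map $(\theta(0),b(0))$ to $(\theta(t),b(t))$. On the open set of initial states in $\mathcal N_h$ with $t_e>t$, this map is injective and $\det\partial\Psi_t\ge e^{-c\varepsilon t/h}$.

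*Proof.* Take two such solutions, marking the second with a prime, and lift their angles to $\mathbb R^n/\mathbb R\mathbf 1$. Put
$$X=\|\theta-\theta'\|+\tfrac{2\|\Omega\|}\alpha\|b-b'\|,\qquad Z=|\xi-\xi'|_*.$$
The lift of $\mathcal Z$ is convex, so (7), (9) and (10) give
$$|\dot X|\le\tfrac\alpha2X+ch(X+Z),\qquad\dot Z\le-\alpha Z+ch(X+Z).$$
For small $h$, it follows that $\dot Z-\dot X\le0$ whenever $Z\ge X$. Since $Z(0)=0$, we have $Z\le X$ throughout. Consequently $X(t)\ge e^{-\alpha t}X(0)$. This holds for every choice of lifts, so $\Psi_t$ is injective.

Now let the two initial states approach each other. The same inequalities show that $\partial\Psi_t$ is invertible, and that the derivative of $\xi(t)$ with respect to $(\theta(0),b(0))$ is $\Xi(t)\,\partial\Psi_t$ with $\|\Xi(t)\|\le c$. The variational equation of (7) thus has the form
$$\frac d{dt}\partial\Psi_t=\begin{bmatrix}0&\Omega\\O(\varepsilon/h)&O(\varepsilon/h)\end{bmatrix}\partial\Psi_t.$$
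The trace of this matrix is $O(\varepsilon/h)$, and Liouville's formula gives the bound. ∎

### C. Failure of convergence

**Theorem V.5** *(Most solutions island):* Let Assumption V.1 hold and let $p\ne0$. There exist $h_0,c>0$ such that, for each $h\in(0,h_0]$, there is a constant $K_h$ with the following property. For every $\varepsilon\in(0,h^2]$ and the gains (5), all initial states in $\mathcal N_h$, outside a set of Lebesgue measure at most $K_h\sqrt\varepsilon$, give solutions with
$$\limsup_{t\to\infty}\big(\|b-b^\circ\|+\|\omega-\omega^\circ\|\big)\le ch,\qquad\Delta-ch\le\mathcal L\le\Delta.\tag{11}$$
Along these solutions, the angle across some line drifts without bound. The neighborhood $\mathcal N_h$ of the equilibria does not depend on $\varepsilon$.

*Proof.* Write $\phi_k=(D^T\theta)_k$, $u_k=(D^T\Omega b)_k$ and $u_k^\circ=(D^T\omega^\circ)_k$. For $t<t_e$, we have $\dot\phi_k=u_k$ and $|\dot u_k|\le c\varepsilon$.

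Choose $r_1>0$ such that the ball $\mathcal K=\{\|b-b^\circ\|_{T_b}\le r_1\}$ lies in $\mathcal B_r$ and $|u_k|\ge|u_k^\circ|/2$ on $\mathcal K$ for every $k$. By Lemma V.2, there is $s_1>0$ with $\|\tilde b(s_1)-b^\circ\|_{T_b}\le r_1/4$. Both numbers are independent of $h$ and $\varepsilon$. Put $t_1=s_1/\varepsilon$.

**The line flows average out:** Differentiation gives
$$\sin\phi_k+\frac d{dt}\,\frac{u_k\cos\phi_k}{u_k^2+\varepsilon}=\frac{\varepsilon\sin\phi_k}{u_k^2+\varepsilon}+\frac{(\varepsilon-u_k^2)\,\dot u_k\cos\phi_k}{(u_k^2+\varepsilon)^2}.$$
The right side is at most $c\varepsilon/(u_k^2+\varepsilon)$ in absolute value, and $|u_k|/(u_k^2+\varepsilon)\le1/(2\sqrt\varepsilon)$. Therefore
$$I:=\sup_{t<\min(t_e,t_1)}\varepsilon\Big\|\int_0^t\nabla U(\theta)\Big\|\le c\sqrt\varepsilon+c\varepsilon\sum_k\int_0^{\min(t_e,t_1)}\frac{\varepsilon\,dt}{u_k^2+\varepsilon}.\tag{12}$$
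Each $u_k=-\sigma^{-2}(D^Tb)_k$ is a nonzero linear function of $b$, so
$$\int_{\mathcal B_r}\frac{\varepsilon\,db}{u_k^2+\varepsilon}\le c\sqrt\varepsilon.$$
Fix $\xi(0)$ and $t\le t_1$. Changing variables with Lemma V.4,
$$\int_{\{t_e>t\}}\frac{\varepsilon\,d\theta(0)\,db(0)}{u_k(t)^2+\varepsilon}\le c\,e^{cs_1/h}\sqrt\varepsilon.$$
Integrate this over $t\le t_1$ and over $\xi(0)$. By (12), the integral of $I$ over $\mathcal N_h$ is at most $\sqrt\varepsilon$ times a constant independent of $\varepsilon$. By Markov's inequality, $I\le h$ outside a set of measure at most $K_h\sqrt\varepsilon$. From now on, consider a solution with $I\le h$.

**The bids approach $b^\circ$:** Compare (7) with the averaged system. By Lemma V.3, for $t<\min(t_e,t_1)$,
$$\|b(t)-\tilde b(\varepsilon t)\|\le ch+c\varepsilon\int_0^t\|b(t')-\tilde b(\varepsilon t')\|\,dt'.$$
Gronwall's inequality bounds the left side by $ch$. Since $\tilde b$ stays in $\mathcal B$, for small $h$ we get $t_e>t_1$ and $\|b(t_1)-b^\circ\|_{T_b}\le r_1/2$.

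**The bids stay there:** Take $W$ from Lemma II.1 with $(v,Q,\hat\lambda)=(\omega^\circ,P^\circ,\Lambda b^\circ)$, so that $\hat b=b^\circ$. The middle term in that lemma is $-\sigma^2\|\omega-\omega^\circ\|_A^2\le0$. While $b\in\mathcal K$, the bound (2) and $\theta-\delta=O(h^2)$ give
$$\dot W\le\sigma^2\sum_k\gamma_ku_k^\circ\sin\phi_k-\mu\|b-b^\circ\|^2+ch^2.$$
Lines with $u_k^\circ=0$ do not contribute to this sum. We cancel the others by setting
$$\widehat W=\varepsilon W+\varepsilon\sigma^2\sum_{k:\,u_k^\circ\ne0}\gamma_ku_k^\circ\,\frac{\cos\phi_k}{u_k}.$$
While $b\in\mathcal K$, we have $\widehat W=\frac12\|b-b^\circ\|_{T_b}^2+O(\varepsilon)$. For the lines in the sum, $\frac d{dt}(\cos\phi_k/u_k)=-\sin\phi_k+O(\varepsilon)$. Hence, for a fixed $\mu'>0$,
$$\tfrac d{dt}\widehat W\le\varepsilon(-\mu'\widehat W+ch^2).$$
It follows that, as long as $b$ remains in $\mathcal K$,
$$\|b(t)-b^\circ\|_{T_b}^2\le\tfrac14r_1^2\,e^{-\mu'\varepsilon(t-t_1)}+ch^2.$$
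For small $h$, the right side is below $r_1^2/2$, so $b$ never leaves $\mathcal K$. Together with Lemma V.3, this proves the first part of (11).

Since $b$ is bounded, $\langle P\rangle_t-\langle S(b)\rangle_t\to0$. Thus $\langle P\rangle_t$ is eventually within $ch$ of $P^\circ$, which gives $\mathcal L\ge\Delta-ch$. The upper bound is Proposition IV.2. Finally, some $u_k^\circ$ is nonzero by Lemma V.2. For small $h$, the slip rate $(D^T\omega)_k$ on that line eventually stays within $|u_k^\circ|/2$ of $u_k^\circ$. ∎

**Corollary V.6** *(Exact worst-case loss):* Under the hypotheses of Theorem V.5, the supremum of $\mathcal L$ over $\tau_g$, $\tau_b$ and the initial states equals $\Delta$. For each fixed $h\le h_0$, the fraction of $\mathcal N_h$ attracted to the equilibria is $O(\|\tau_b\|^{-1/2})$ as $\varepsilon\to0$.

*Proof.* For small $\varepsilon$, the exceptional set does not fill $\mathcal N_h$. Letting $h\to0$ in (11) and using Proposition IV.2 gives the first claim. For the second, every state attracted to the equilibria belongs to the exceptional set. ∎

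## VI. Sharpness in a two-area network

Consider two identical buses joined by a line of capacity $\gamma$, so that $M,A,\tau_g,\tau_b$ are scalars. Let $C_i(P_i)=\frac12qP_i^2$ and $P_d=(\bar P-p_1,\bar P+p_1)$ with $0<p_1<\gamma$. Then $P^*=(\bar P,\bar P)$ and $p=(p_1,-p_1)$. Let $\bar x$ be the equilibrium with $\delta_1-\delta_2=\arcsin(p_1/\gamma)$. The outcome is governed by the ISO gain
$$\kappa=\sigma^2/\tau_g.$$
The other symbols introduced below are local to this section.

**Theorem VI.1** *(Threshold for persistent price gaps):* Fix $M,A,q,\gamma,\sigma,\tau_g,\tau_\lambda,\rho$ with $\kappa\ne2\gamma$. There are positive constants $\bar P_0,p_0,r,c,K$ with the following property. If $\bar P\ge\bar P_0$, $p_1\le p_0$ and $\tau_b\ge K$, then every solution starting within distance $r$ of $\bar x$ satisfies:

1. If $\kappa>2\gamma$, $\tau_bp_1^2\ge K$ and $b_2(0)-b_1(0)\ge K\tau_b^{-1/2}$, then $\liminf_{t\to\infty}(b_2-b_1)\ge cp_1$.
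2. If $\kappa<2\gamma$, then $\limsup_{t\to\infty}|b_2-b_1|\le K\tau_b^{-1/2}$.

*Proof.* We drop the projection and set $S(b)=b/q$. We will bound $P-P_d$ and $b-\mathbf 1q\bar P$ independently of $\bar P$, $p_1$ and $\tau_b$. For large $\bar P_0$, the resulting solutions therefore solve (1).

**Reduction:** The bus averages of $\omega$, $P-P_d$ and $b-\mathbf 1\lambda^*$, together with $\lambda-\lambda^*$, obey the closed linear system
$$
\begin{aligned}
M\dot\omega_s&=y_s-A\omega_s,&\tau_g\dot y_s&=\lambda_s-\beta_s-2\rho y_s-\sigma^2\omega_s,\\
\tau_b\dot\beta_s&=y_s-\beta_s/q,&\tau_\lambda\dot\lambda_s&=-2y_s.
\end{aligned}
$$
The function $\sigma^2M\omega_s^2+\tau_gy_s^2+\tau_b\beta_s^2+\frac12\tau_\lambda\lambda_s^2$ is nonincreasing, and LaSalle's principle shows that these variables tend to zero. For $\tau_b\ge1$, the same function gives $\beta_s=O(r)$. The other three variables form a Hurwitz system that is independent of $\tau_b$ and driven by $\beta_s$, so they are also $O(r)$.

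For the differences, put
$$\phi=\delta_1-\delta_2,\quad w=\frac{\omega_1-\omega_2}2,\quad y=\frac{P_1-P_2}2+p_1,\quad u=\frac{b_2-b_1}{2\sigma^2}.$$
With $m=\sigma^2\tau_b$ and $a=\sigma^2/q$, we obtain
$$\dot\phi=2w,\quad M\dot w=y-\gamma\sin\phi-Aw,\quad\dot y=\kappa(u-w),\quad m\dot u=p_1-y-au.\tag{13}$$
The energy
$$E=\tfrac12mu^2+\tfrac\gamma2(1-\cos\phi)+\tfrac12Mw^2+\frac{y^2}{2\kappa}$$
satisfies
$$\dot E=p_1u-au^2-Aw^2.\tag{14}$$

**Uniform bounds:** Take $r,p_0\le\frac12$. While $|u|\le1$, the pair $(w,y)$ solves a fixed Hurwitz system with the bounded inputs $u$ and $\sin\phi$. Hence $0\le E-\frac12mu^2\le B$, where $B$ depends only on the fixed parameters.

Given $u_*\in(0,1]$, choose $r,p_0$ small and $K$ large so that
$$|u(0)|\le u_*/2,\qquad p_1/a\le u_*/2,\qquad m\ge4B/u_*^2.$$
By (14), $\dot E\le0$ whenever $|u|\ge u_*/2$. So $E\le mu_*^2/8+B\le\frac38mu_*^2$, and $|u|<u_*$ for all time.

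**Case $\kappa>2\gamma$:** Put $k=\kappa+2\gamma\cos\phi\ge\kappa-2\gamma>0$. By (13), $M\ddot w+A\dot w+kw=\kappa u$. The function
$$Y=\tfrac M2\dot w^2+\tfrac k2w^2+\tfrac A2w\dot w+\tfrac{A^2}{4M}w^2$$
is comparable to $w^2+\dot w^2$, and
$$\dot Y=-\tfrac A2\dot w^2-\tfrac{A}{2M}kw^2+\kappa u\big(\dot w+\tfrac A{2M}w\big)-2\gamma w^3\sin\phi.$$
Thus there are $Y_0,\alpha_1,c_1>0$ such that $\dot Y\le-\alpha_1Y+c_1u^2$ whenever $Y\le Y_0$. Choose $u_*$ with $c_1u_*^2<\alpha_1Y_0$. Since $Y=0$ at $\bar x$, we can take $r$ so small that $Y(0)\le Y_0$. Then $Y\le Y_0$ for all time.

Fix $N$ such that $N\alpha_1Y\ge Aw^2$. Put $Z=E-NY$, $B_1=B+NY_0$ and $u_0=p_1/(a+Nc_1)$. Then
$$|Z-\tfrac12mu^2|\le B_1,\qquad\dot Z\ge(a+Nc_1)\,u\,(u_0-u).$$
For large $K$, the hypotheses give $u(0)>0$, $mu(0)^2\ge8B_1$ and $mu_0^2\ge8B_1$. Hence both $Z(0)$ and $Z_1=\frac12mu_0^2-B_1$ are at least $3B_1$.

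While $Z\ge2B_1$, we have $u^2\ge2B_1/m$, so $u$ stays positive and bounded away from zero. If also $Z\le Z_1-\eta$ for some $\eta>0$, then $u^2\le u_0^2-2\eta/m$, and $\dot Z$ is bounded below by a positive constant. Therefore $Z\ge3B_1$ for all time, and $\liminf Z\ge Z_1$. We conclude that
$$\liminf u^2\ge u_0^2-4B_1/m\ge u_0^2/2,$$
which proves the first statement.

**Case $\kappa<2\gamma$:** Take $u_*=1$. We show that slipping dissipates a fixed amount of energy, however slowly it happens. Put
$$\theta=\phi+2y/\kappa,\qquad e=y-\gamma\sin\phi=M\dot w+Aw,\qquad\psi(\phi)=\phi+\tfrac{2\gamma}\kappa\sin\phi.$$
Then $\dot\theta=2u$ and $\theta=\psi(\phi)+2e/\kappa$. Since $\psi'(\pi)<0$, there are $\zeta\in(0,1)$ and $\eta>0$ with
$$\psi(\pi-\zeta)-\psi(\pi+\zeta)=4\eta/\kappa.$$

Let $\Theta=4\pi+4\sqrt{2B/\kappa}$. Call a time interval a *pass* if $\theta$ is monotone on it and changes by $\pm\Theta$. Consider a pass on which $\theta$ increases; the other case is symmetric. Since $|y|\le\sqrt{2\kappa B}$, the angle $\phi$ gains at least $4\pi$. So the pass contains times $t'<t''$ with $\phi(t')=(2j+1)\pi-\zeta$ and $\phi(t'')=(2j+1)\pi+\zeta$ for some integer $j$. The inequality $\theta(t'')\ge\theta(t')$ forces $e(t'')-e(t')\ge2\eta$. Hence $|e|\ge\eta$ at one of these times.

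The derivative $\dot e$ is uniformly bounded, and a pass lasts at least $\Theta/2$. So the pass contains an interval of fixed length on which $|e|\ge\eta/2$. For a fixed bump function $\chi\ge0$, translated to that interval,
$$\int\chi e=\int(A\chi-M\dot\chi)w.$$
The Cauchy–Schwarz inequality now gives $A\int w^2\ge\eta_1$ over every pass, where $\eta_1>0$ depends only on the fixed parameters.

Choose $p_0\le\eta_1/\Theta$. Over a pass, $\int|u|=\Theta/2$. By (14), $E$ falls by at least $\eta_1/2$ over each pass, and rises by at most $\eta_1/2$ over an incomplete one. While $E>B$, the variable $u$ cannot vanish, so $\theta$ is monotone.

If $E\le B$ at some time, it follows that $E\le B+\eta_1/2$ ever after. Otherwise $u$ has constant sign and only finitely many consecutive passes occur. Then $u$ is integrable and Lipschitz, so $u\to0$. In both cases $\limsup mu^2\le2B+\eta_1$, which proves the second statement. ∎

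**Corollary VI.2** *(Both exponents are sharp):* In the two-area network, the following hold.

1. Let $\kappa>2\gamma$, fix $\bar P\ge\bar P_0$, and let $p_1$ be sufficiently small. Convergence is global if $2p_1^2(1+\tau_b)\le c_*$, and it fails on a nonempty open set if $p_1^2\tau_b\ge K$.
2. Under Assumption V.1, the bound $K_h\sqrt\varepsilon$ in Theorem V.5 cannot be replaced by $o(\sqrt\varepsilon)$.

*Proof.* The first statement combines Theorems IV.1 and VI.1. The initial states required in Theorem VI.1 contain an open set, because $K\tau_b^{-1/2}\le\sqrt K\,p_1<r$ for small $p_1$.

For the second statement, fix $h$. Along (13), the function
$$\tfrac12mu^2+\tfrac\gamma2(1-\cos\phi)-\tfrac12p_1\phi+\tfrac12Mw^2+\frac{(y-p_1)^2}{2\kappa}$$
has derivative $-au^2-Aw^2$ and a strict local minimum at $\bar x$. Consider initial states with $|u|\le r'm^{-1/2}$ and all other coordinates within $r'$ of $\bar x$. Take $r'$ small and independent of $\tau_b\ge1$. This function and the bound on the bus averages keep such solutions near $\bar x$, where the projection is inactive. They converge by LaSalle's principle. These initial states lie in $\mathcal N_h$ and have measure of order $m^{-1/2}$, that is, of order $\sqrt\varepsilon$. ∎

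## VII. Conclusions

For almost all line capacities and small transfer, the convergence theorem of [1] extends to all initial states up to bid time constants of order $\|p\|^{-2}$, and this order cannot be improved in general. With weak ties and a fast ISO, the best loss guarantee that is uniform in the bidding speed is essentially that of the islanded market. Under slow bidding, this is also the typical outcome near the efficient equilibria. The global stability found with linearized flows therefore does not extend to (1).

Theorem V.5 is asymptotic, and our bound on $K_h$ grows exponentially in $1/h$. It does not cover networks with idle generators, such as the 14-bus example of [1]. We leave open the boundary case $\kappa=2\gamma$ and the exact gain threshold on general graphs.

## Appendix

**Lemma A.1** *(Finitely many critical points):* On a tree, $U$ has finitely many critical points in $\mathbb T$. On any connected graph, the same holds for almost all capacities.

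*Proof.* On a tree, $D$ is injective, so every line angle at a critical point is $0$ or $\pi$.

For a general graph and a set $\mathcal F$ of lines, let $\Sigma_{\mathcal F}$ be the set of $\delta\in\mathbb T$ such that $\sin(D^T\delta)_k=0$ exactly for $k\in\mathcal F$. This set is open in a finite union of translates of a subtorus. Its tangent vectors $\zeta$ satisfy $(D^T\zeta)_k=0$ for $k\in\mathcal F$.

The derivative of $\zeta^T\nabla U$ with respect to $\gamma_k$ is $(D^T\zeta)_k\sin(D^T\delta)_k$. If this vanishes for all $k$, then $D^T\zeta=0$, so $\zeta$ is zero modulo $\mathbf 1$. Hence the gradient of $U|_{\Sigma_{\mathcal F}}$ is a submersion as a function of $(\delta,\gamma)$.

By parametric transversality, for almost all $\gamma$ the critical points of $U|_{\Sigma_{\mathcal F}}$ are nondegenerate, and therefore isolated. They form a semialgebraic set in the sines and cosines of the angles, so they are finite in number. Every critical point of $U$ is a critical point of one of these finitely many restrictions. ∎
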